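# Last-Iterate Rates for an Inexact ADMM on Least-Squares Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, Yang, Wang and Yuan proposed an inexact ADMM for minimizing a least-squares term plus a convex function subject to $Ax+By=b$. Each linear system is solved only until its warm-start residual has dropped by a fixed factor $\sigma$. They proved convergence and an $O(1/t)$ bound for the smallest squared residual among the first $t$ iterates. We keep their algorithm and their range of $\sigma$, and assume that $A$ has full column rank, a KKT point exists and the second subproblem is solvable. We show that the method stays forever within a constant multiple of its current residual from the exact ADMM restarted at the current iterate. Consequently, the squared residual of the *last* iterate is $o(1/t)$. If $A$ is square, as for the LASSO and the distributed LASSO, it is $o(1/t^2)$ for every penalty parameter. Both rates come with explicit dimension-free bounds whose orders in $t$ are sharp. More generally, the method inherits every polynomial residual rate that the exact ADMM has uniformly on bounded sets of starting points. For non-square $A$, an anchored variant with the same inexactness criterion attains $O(1/t^2)$.

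**Keywords:** Convex programming; Alternating direction method of multipliers; Inexactness criterion; Last-iterate rate; LASSO

## 1 Introduction

We study the alternating direction method of multipliers (ADMM) for

$$\min_{x\in\mathbb R^n,\,y\in\mathbb R^m}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\qquad f(x)=\tfrac12\|Qx-q\|^2,\tag{1.1}$$

where $Q\in\mathbb R^{p\times n}$, $A\in\mathbb R^{\ell\times n}$ and $B\in\mathbb R^{\ell\times m}$. The LASSO is the case $A=I$, $B=-I$, $b=0$, $g=\tau\|\cdot\|_1$. Its distributed form also has $A=I$. For a fixed $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$

Throughout, we assume that:

- $A$ has full column rank and $g$ is proper, closed and convex;
- problem (1.1) has a KKT point $(x^\star,y^\star,\lambda^\star)$, with objective value $F^\star$;
- $g(y)+\frac\beta2\|By-c\|^2$ attains its minimum for every $c\in\mathbb R^\ell$.

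These assumptions cover the setting of Yue, Yang, Wang and Yuan [15], where $g$ is finite, a solution exists and the $y$-step has a closed form.

For large datasets the $x$-step must be computed iteratively. The method of [15], called InADMM, stops the inner solver once its initial residual has been reduced by a fixed factor. The number of conjugate gradient steps per outer iteration is then bounded. A criterion of this type was later used in optimal control [12].

Theorem 3.4 of [15] shows that the residuals and the objective error of InADMM tend to zero. The rates proved there concern either an average of the iterates (Theorem 4.1) or the best iterate (Theorem 4.2). The latter result reads

$$\min_{1\le k\le t}\|u^k-u^{k+1}\|_{\mathcal M}^2=O(1/t),\qquad \min_{1\le k\le t}\|e^k\|^2=O(1/t).\tag{1.2}$$

Here $u=(y,\lambda)$, $\|u\|_{\mathcal M}^2=\beta\|By\|^2+\|\lambda\|^2/\beta$, and $e^k$ is the residual of the linear system. No rate is given for the current iterate.

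More is known for the exact ADMM. Its residual is monotone, which gives last-iterate rates $O(1/t)$ [8] and $o(1/t)$ [4] for the squared residual. The order $1/t$ is sharp [3, 4]. With one smooth function and a restricted stepsize, Davis and Yin [5] obtained $o(1/t^2)$ for Douglas–Rachford splitting, and Liu and Hu [11] recently found sharp objective bounds on a larger, still bounded, stepsize range.

Inexact steps destroy the monotonicity argument. Last-iterate bounds survive when the errors are required to decay sufficiently fast [4, 9]. For relative-error versions of the ADMM, the pointwise bounds in [1, 2] concern the best iterate. Anchoring gives an $O(1/t^2)$ squared residual [10, 13], and inexact anchored methods have been studied under other error criteria [6, 14, 17]. We know of no last-iterate rate under the criterion of [15] for general convex $g$.

We use a residual $\rho_t$ whose square is within a factor of two of $\|u^t-u^{t+1}\|_{\mathcal M}^2+\|e^t\|^2$. For the whole range of $\sigma$ allowed in [15], we prove the following.

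1. InADMM remains within $O(\rho_k)$ of the exact ADMM restarted at iteration $k$, and all later residuals are $O(\rho_k)$ (Theorem 3.4).
2. The last iterate satisfies $\rho_t^2=o(1/t)$ (Theorem 4.2). Any polynomial residual rate of the exact ADMM that is uniform on bounded sets passes to InADMM (Theorem 4.4).
3. If $A$ is square, then $\rho_t^2=o(1/t^2)$ for every $\beta$. The KKT residual and the objective error of the last iterate are then $o(1/t)$ (Theorem 4.6).
4. For general $A$, an anchored variant with the same criterion has squared residual $O(1/t^2)$ at its last iterate (Theorem 5.1).

Thus (1.2) becomes a last-iterate statement, and it gains a full power of $t$ for both applications treated in [15].

Section 2 recalls the algorithm. Section 3 proves the tracking theorem and Section 4 derives the rates. Section 5 treats the anchored variant, Section 6 gives examples on sharpness, and Section 7 concludes.

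## 2 Algorithm

Vector norms are Euclidean and matrix norms are spectral. Following [15], set

$$\hat H=I+Q(\beta A^TA)^{-1}Q^T,\qquad h^k=Q^Tq+A^T\lambda^k-\beta A^T(By^k-b),$$
$$e_k(\eta)=Q(\beta A^TA)^{-1}h^k-\hat H\eta .$$

**Algorithm 1 (InADMM [15]).** Given $(\eta^0,y^0,\lambda^0)$, repeat for $k=0,1,\dots$:

1. Find any $\eta^{k+1}$ such that
$$\|e_k(\eta^{k+1})\|\le\sigma\|e_k(\eta^k)\|,\tag{2.1}$$
and put $x^{k+1}=(\beta A^TA)^{-1}(h^k-Q^T\eta^{k+1})$.
2. Choose $y^{k+1}\in\arg\min_y\mathcal L_\beta(x^{k+1},y,\lambda^k)$.
3. Put $\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b)$.

The exact ADMM is the case $e_k(\eta^{k+1})=0$. Define

$$G=\beta^{-1/2}Q(A^TA)^{-1}A^T,\qquad\gamma=\|G\|,\qquad\kappa=1+\gamma^2,$$

so that $\hat H=I+GG^T$ and $\|\hat H\|=\kappa$. The condition on $\sigma$ in [15, (2.10)] is equivalent to

$$\sigma>0,\qquad\delta:=1-\sigma\big(1+\gamma/\sqrt2\big)>0.\tag{2.2}$$

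We assume (2.2) in Sections 3–5 and write $K:=7\sqrt\kappa/\delta$. Since $\sigma<(1+\gamma/\sqrt2)^{-1}$, we have

$$\sigma\gamma\le\sigma\sqrt\kappa<\sqrt2,\qquad\sigma\big(4\gamma+\kappa/\sqrt2\big)\le3\sqrt2+\gamma.\tag{2.3}$$

## 3 Convergence analysis

### 3.1 Preliminaries

We use the standard Douglas–Rachford description of the ADMM [7]. For any sequence $\phi$, write $\Delta\phi^k=\phi^{k+1}-\phi^k$. Put

$$X^k=\sqrt\beta Ax^k,\quad Y^k=\sqrt\beta(b-By^k),\quad\Lambda^k=\lambda^k/\sqrt\beta,$$
$$z^k=Y^k-\Lambda^k,\quad v^k=Y^k+\Lambda^k,\quad\xi^k=\eta^{k+1}-q,\quad e^k=e_k(\eta^{k+1}).$$

Starred letters denote the same quantities at a KKT point, with $\xi^\star=Qx^\star-q$. Let $\Pi$ be the orthogonal projector onto the range of $A$, and let $J=2\Pi-I$. Then $J$ is orthogonal and $G\Pi=GJ=G$.

For $z\in\mathbb R^\ell$, let $y(z)$ minimize $g(y)+\frac12\|\sqrt\beta(b-By)-z\|^2$, and set

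$$Y(z)=\sqrt\beta(b-By(z)),\qquad\Lambda(z)=Y(z)-z,\qquad R(z)=Y(z)+\Lambda(z).$$

The optimality condition is $\sqrt\beta B^T\Lambda(z)\in\partial g(y(z))$. Monotonicity of $\partial g$ gives $\langle Y(z)-Y(z'),\Lambda(z)-\Lambda(z')\rangle\le0$. Hence the three maps do not depend on the choice of $y(z)$, and

$$\|R(z)-R(z')\|^2\le\|Y(z)-Y(z')\|^2+\|\Lambda(z)-\Lambda(z')\|^2\le\|z-z'\|^2.\tag{3.1}$$

### 3.2 Optimality

**Proposition 3.1.** *For $k\ge0$, Step 1 of Algorithm 1 gives*

$$X^{k+1}=\Pi v^k-G^T\xi^k,\qquad Gv^k-q=\hat H\xi^k+e^k,\tag{3.2}$$
$$\nabla f(x^{k+1})=\sqrt\beta A^T(v^k-X^{k+1})+Q^Te^k,\tag{3.3}$$
$$\|e^{k+1}\|\le\sigma\|e^k+G\Delta v^k\|.\tag{3.4}$$

*For $k\ge1$, the whole algorithm gives $Y^k=Y(z^k)$, $\Delta z^k=X^{k+1}-Y^k$ and*

$$v^k=R(z^k),\qquad2z^{k+1}-z^k=Jv^k-2G^T\xi^k.\tag{3.5}$$

*Proof.* We have $h^k=Q^Tq+\sqrt\beta A^Tv^k$. This yields the formula for $X^{k+1}$ and the identity $e_k(\eta)=Gv^k-q-\hat H(\eta-q)$. The latter gives the rest of (3.2). It also gives $e_{k+1}(\eta^{k+1})=e^k+G\Delta v^k$, so (3.4) is a restatement of (2.1).

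By (3.2), $Qx^{k+1}-q=GX^{k+1}-q=\xi^k+e^k$ and $Q^T\xi^k=\sqrt\beta A^T(v^k-X^{k+1})$. This proves (3.3).

Step 3 reads $\Lambda^{k+1}=\Lambda^k-X^{k+1}+Y^{k+1}$, that is, $z^{k+1}=X^{k+1}-\Lambda^k$. Completing the square in Step 2 then shows that $Y^{k+1}=Y(z^{k+1})$. Finally, $2z^{k+1}-z^k=2X^{k+1}-v^k$. ∎

For $k\ge1$ we define

$$\rho_k^2=\|\Delta z^k\|^2+\tfrac12\|e^k\|^2,\qquad D_k=\|z^k-z^\star\|+\|e^k\|/\sqrt2 .$$

By (3.1), $\|\Delta u^k\|_{\mathcal M}^2\le\|\Delta z^k\|^2\le2\|\Delta u^k\|_{\mathcal M}^2$. This justifies the description of $\rho_k$ in Section 1.

An exact ADMM step is the continuous map

$$T(z)=\tfrac12\big(z+JR(z)\big)-G^T\hat H^{-1}\big(GR(z)-q\big).$$

We have $z^{k+1}=Tz^k+G^T\hat H^{-1}e^k$ and $\|G^T\hat H^{-1}\|\le\frac12$. Therefore

$$\|z^k-Tz^k\|\le\|\Delta z^k\|+\tfrac12\|e^k\|\le\sqrt{3/2}\,\rho_k.\tag{3.6}$$

An exact step from $z$ produces a point $X$ with $Tz-z=X-Y(z)$. Together with (3.3) and the optimality condition for $y(z)$, this shows that the fixed points of $T$ are exactly the vectors $z^\star$ arising from KKT points.

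A *run* is a sequence $(z^j,v^j,\xi^j,e^j)_j$ that satisfies (3.5) and the second equation of (3.2). InADMM generates a run. So does the exact ADMM from any point, and a time shift of a run is again a run.

For integers $N\ge k$, let $\mathcal I=\{k,\dots,N-1\}$ and $\|\phi\|_{\mathcal I}^2=\sum_{j\in\mathcal I}\|\phi^j\|^2$.

**Lemma 3.2.** *Let $P=(z^j,v^j,\xi^j,e^j)_{j\ge k}$ be any sequence satisfying the homogeneous relations*

$$2z^{j+1}-z^j=Jv^j-2G^T\xi^j,\qquad Gv^j=\hat H\xi^j+e^j .$$

*Define the seminorm $\mathcal N$ by $\mathcal N(P)^2=\|z^N\|^2+\|\Delta z\|_{\mathcal I}^2+2\|\xi+\frac12e\|_{\mathcal I}^2$. Then*

$$\mathcal N(P)^2=\|z^k\|^2+\tfrac12\|e\|_{\mathcal I}^2+\tfrac12\big(\|v\|_{\mathcal I}^2-\|z\|_{\mathcal I}^2\big).\tag{3.7}$$

*In particular, if $P$ is the difference of two runs, then*

$$\mathcal N(P)^2\le\|z^k\|^2+\tfrac12\|e\|_{\mathcal I}^2.\tag{3.8}$$

*Proof.* If $Gv=\hat H\xi+e$, then

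$$\|Jv-2G^T\xi\|^2=\|v\|^2-4\langle\xi,\xi+e\rangle=\|v\|^2-4\|\xi+\tfrac12e\|^2+\|e\|^2.\tag{3.9}$$

Also, $\|2z^{j+1}-z^j\|^2=2\|z^{j+1}\|^2+2\|\Delta z^j\|^2-\|z^j\|^2$. Equate the two expressions, divide by two and sum over $\mathcal I$ to obtain (3.7). For a difference of runs, (3.1) gives $\|v^j\|\le\|z^j\|$. ∎

Apply (3.8) to an exact run and its shift. This recovers the monotonicity of $\|T^jz-T^{j+1}z\|$ in $j$ [8].

For the InADMM sequence and $1\le k\le N$, put $\mathcal E=(\sum_{j=k}^N\|e^j\|^2)^{1/2}$. Minkowski's inequality and (3.4) give

$$(1-\sigma)\,\mathcal E\le\|e^k\|+\sigma\|G\Delta v\|_{\mathcal I}.\tag{3.10}$$

### 3.3 Convergence

The next proposition is essentially the convergence argument of [15], in a form that can be restarted at any index.

**Proposition 3.3.** *For every KKT point and every $k\ge1$,*

$$\sup_{N\ge k}\|z^N-z^\star\|^2\le\frac{2D_k^2}{\delta^2},\qquad\sum_{j\ge k}\rho_j^2\le\frac{3D_k^2}{\delta^2}.\tag{3.11}$$

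*Moreover, $z^k$ converges to a fixed point of $T$.*

*Proof.* Apply (3.8) to the difference between the InADMM run and the constant run at $z^\star$:

$$\|z^N-z^\star\|^2+\|\Delta z\|_{\mathcal I}^2\le\|z^k-z^\star\|^2+\tfrac12\mathcal E^2.$$

Hence $\|G\Delta v\|_{\mathcal I}\le\gamma(\|z^k-z^\star\|+\mathcal E/\sqrt2)$. By (3.10) and (2.3), $\delta\mathcal E\le\sqrt2D_k$. Substituting this bound into the display proves (3.11).

Thus $z^k$ is bounded and $\rho_k\to0$. By (3.6), a cluster point of $z^k$ is a fixed point of $T$. Take it as $z^\star$. Then $D_k\to0$ along a subsequence, and the first bound in (3.11) gives $z^k\to z^\star$. ∎

### 3.4 Tracking the exact ADMM

Proposition 3.3 bounds the future errors by the distance to a solution. For last-iterate rates we need to bound them by the current *residual*, which may be far smaller.

**Theorem 3.4.** *Fix $k\ge1$ and let $\tilde z^j=T^{j-k}z^k$ for $j\ge k$. Then, for every $N\ge k$,*

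$$\sum_{j\ge k}\|e^j\|^2\le K^2\rho_k^2,\tag{3.12}$$
$$\|z^N-\tilde z^N\|^2+\sum_{j=k}^{N-1}\|\Delta z^j-\Delta\tilde z^j\|^2\le\tfrac12K^2\rho_k^2,\tag{3.13}$$
$$\rho_N^2\le3K^2\rho_k^2.\tag{3.14}$$

*Proof.* Let $P$ be the InADMM run, and let $\tilde P=(\tilde z,\tilde v,\tilde\xi,0)$ be the exact run. Put $d=z-\tilde z$, $w=v-\tilde v$ and $s=\sqrt{3/2}\,\rho_k$. Then $d^k=0$. By (3.6), both $\|\Delta z^k\|$ and $\|\Delta\tilde z^k\|$ are at most $s$. Note also that $\|\Delta e\|_{\mathcal I}\le2\mathcal E$.

*Step 1: three comparisons.* Each of $P-\tilde P$, $\Delta P$ and $\Delta\tilde P$ is a difference of two runs. By (3.8),

$$\|d^N\|^2+\|\Delta d\|_{\mathcal I}^2\le\tfrac12\mathcal E^2,\tag{3.15}$$
$$\mathcal N(\Delta P)^2\le\|\Delta z^k\|^2+\tfrac12\|\Delta e\|_{\mathcal I}^2,\qquad\mathcal N(\Delta\tilde P)\le s.\tag{3.16}$$

The last inequality gives $\|\Delta\tilde\xi\|_{\mathcal I}\le s/\sqrt2$. Since $G\Delta\tilde v=\hat H\Delta\tilde\xi$, we get

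$$\|G\Delta\tilde v\|_{\mathcal I}\le\kappa s/\sqrt2.\tag{3.17}$$

*Step 2: a bound for $\Delta w$.* Nonexpansiveness of $R$ does not compare $\Delta w$ with $\Delta d$, because these involve four points. However, $\Delta P-\Delta\tilde P$ satisfies the homogeneous relations, so the identity (3.7) applies to it and yields

$$\|\Delta w\|_{\mathcal I}^2\le\|\Delta d\|_{\mathcal I}^2+2\,\mathcal N(\Delta P-\Delta\tilde P)^2-\|\Delta e\|_{\mathcal I}^2 .$$

By the triangle inequality and (3.16),

$$\mathcal N(\Delta P-\Delta\tilde P)\le s+\big(s^2+\tfrac12\|\Delta e\|_{\mathcal I}^2\big)^{1/2}.$$

When we square this bound and substitute it, the terms $\|\Delta e\|_{\mathcal I}^2$ cancel. With (3.15) we obtain

$$\|\Delta w\|_{\mathcal I}^2\le\tfrac12\mathcal E^2+4s^2+4s(s+\sqrt2\,\mathcal E)\le\big(\mathcal E/\sqrt2+4s\big)^2.\tag{3.18}$$

*Step 3: absorbing the errors.* By (3.17) and (3.18),

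$$\|G\Delta v\|_{\mathcal I}\le\gamma\,\mathcal E/\sqrt2+\big(4\gamma+\kappa/\sqrt2\big)s .$$

Insert this into (3.10), and use (2.3) and the Cauchy–Schwarz inequality:

$$\delta\,\mathcal E\le\|e^k\|+(3\sqrt2+\gamma)s\le\big(\sqrt2+3\sqrt3+\sqrt{3/2}\,\gamma\big)\rho_k\le7\sqrt\kappa\,\rho_k .$$

Since $N$ is arbitrary, this proves (3.12). Then (3.15) gives (3.13). Finally, (3.16) gives $\|\Delta z^N\|^2\le\rho_k^2+2\mathcal E^2$. Hence $\rho_N^2\le(1+\frac52K^2)\rho_k^2$, which implies (3.14). ∎

**Remark 3.5.** The proof uses the fact that $\Delta v^k$ enters (3.4) only through $G\Delta v^k$. Along an exact run, that quantity is square summable with a bound proportional to the initial residual, by (3.17). This information is lost if $\|G\Delta v^k\|$ is replaced by $\gamma\|\Delta u^k\|_{\mathcal M}$, as in [15, (3.8)].

An estimate of the form (3.14) also replaces monotonicity in [16], for an ADMM with a general dual step length. There it follows from comparing a trajectory with its shift. Here that comparison gives only (3.16).

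## 4 Worst-case convergence rate

We first check that $\rho_t$ controls the usual measures of accuracy.

**Proposition 4.1.** *For $t\ge1$, we have $B^T\lambda^{t+1}\in\partial g(y^{t+1})$ and*

$$\|Ax^{t+1}+By^{t+1}-b\|\le\rho_t/\sqrt\beta,$$
$$\|\nabla f(x^{t+1})-A^T\lambda^{t+1}\|\le\big(\sqrt\beta\|A\|+\sqrt2\|Q\|\big)\rho_t,$$
$$|f(x^{t+1})+g(y^{t+1})-F^\star|\le\big(\|\Lambda^\star\|+7D_1/\delta\big)\rho_t .$$

*Proof.* We omit the index $t+1$. The inclusion is the optimality condition of Step 2. By (3.1), $\|\Delta Y^t\|\le\rho_t$ and $\|\Delta\Lambda^t\|\le\rho_t$. The identities $X-Y=-\Delta\Lambda^t$ and $v^t-X=\Lambda-\Delta Y^t$, together with (3.3), give the first two bounds.

The KKT conditions give $f(x)+g(y)-F^\star\ge\langle\Lambda^\star,X-Y\rangle\ge-\|\Lambda^\star\|\rho_t$. In the other direction,

$$f(x)-f(x^\star)=\langle\Lambda-\Delta Y^t,X-X^\star\rangle+\langle e^t,Q(x-x^\star)\rangle-\tfrac12\|Q(x-x^\star)\|^2,$$
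$$g(y)-g(y^\star)\le-\langle\Lambda,Y-Y^\star\rangle .$$

Since $X^\star=Y^\star$, the sum is at most

$$\langle\Lambda,X-Y\rangle-\langle\Delta Y^t,X-X^\star\rangle+\tfrac12\|e^t\|^2\le\big(\|\Lambda^\star\|+2\|z-z^\star\|+2\rho_t\big)\rho_t .$$

Now apply (3.11) and $2\sqrt2+2\sqrt3<7$. ∎

### 4.1 General constraint matrices

**Theorem 4.2.** *For every $t\ge1$,*

$$\rho_t\le\frac{3KD_1}{\delta\sqrt t},\qquad\text{and}\qquad\rho_t=o(t^{-1/2}).$$

*The KKT residual and the objective error of the last iterate are therefore $o(t^{-1/2})$.*

*Proof.* By (3.14), $(t-k+1)\rho_t^2\le3K^2\sum_{j=k}^t\rho_j^2$ for $1\le k\le t$. Take $k=1$ and use (3.11) to get the explicit bound. Take $k=\lceil t/2\rceil$ to get the little-$o$ statement, since the tail of a convergent series tends to zero. Proposition 4.1 gives the last assertion. ∎

### 4.2 Transfer of rates from the exact ADMM

**Proposition 4.3.** *For $k,j\ge1$ and $t\ge k+2j-1$,*

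$$\rho_t^2\le6K^2\,\|T^jz^k-T^{j+1}z^k\|^2+\frac{5K^4}{j}\,\rho_k^2.\tag{4.1}$$

*Proof.* Use the notation of the proof of Theorem 3.4. By (3.12) and (3.13), some $i\in\{k+j,\dots,k+2j-1\}$ satisfies

$$2\|\Delta d^i\|^2+\tfrac12\|e^i\|^2\le\frac{3K^2\rho_k^2}{2j}.$$

Monotonicity of the exact residual gives $\|\Delta\tilde z^i\|\le\|T^jz^k-T^{j+1}z^k\|$. Also,

$$\rho_i^2\le2\|\Delta\tilde z^i\|^2+2\|\Delta d^i\|^2+\tfrac12\|e^i\|^2 .$$

Now apply (3.14) between the indices $i$ and $t$. ∎

**Theorem 4.4.** *Let $\alpha>0$. Suppose that there is a constant $C$ such that $\|T^jz-T^{j+1}z\|\le Cj^{-\alpha}$ for all $j\ge1$ and all $z$ with $\|z-z^\star\|\le\sqrt2D_1/\delta$. Then InADMM satisfies $\rho_t=O(t^{-\alpha})$.*

*Proof.* By (3.11), the hypothesis applies to every $z^k$. Fix an integer $M\ge2\alpha$ and let $j=\lfloor(t-1)/(2M)\rfloor$. For large $t$ we have $5K^4/j\le\frac12$. Apply (4.1) successively along the indices $1,\ 1+2j,\ \dots,\ 1+2(M-1)j,\ t$. This gives

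$$\rho_t^2\le12K^2C^2j^{-2\alpha}+(5K^4/j)^M\rho_1^2=O(t^{-2\alpha}).\qquad∎$$

### 4.3 Square constraint matrices

We need an estimate for the exact ADMM that holds for every $\beta$. The results quoted from [5, 11] restrict the stepsize, which here means an upper bound on $\gamma$. We therefore include a proof. It follows the strategy of [5, Section 3.2], which is to find a monotone and summable sequence that dominates the objective error.

**Lemma 4.5.** *If $A$ is square, then for every $z\in\mathbb R^\ell$ and $t\ge1$,*

$$\|T^tz-T^{t+1}z\|^2\le\frac{7\kappa\,\|z-z^\star\|^2}{t^2}.$$

*Proof.* In this proof all sequences belong to the exact run $z^j=T^jz$, with $y^j=y(z^j)$ and $r^j=-\Delta z^j$. Since $\Pi=I$, Proposition 3.1 gives

$$r^j=Y^j-X^{j+1}=G^T\xi^j-\Lambda^j,\qquad GX^{j+1}-q=\xi^j .$$

For $y'\in\mathbb R^m$, write $Y'=\sqrt\beta(b-By')$ and $F(y')=\frac12\|GY'-q\|^2+g(y')$. This is the objective at the feasible point $(A^{-1}(b-By'),y')$, so $F(y')\ge F^\star$. Put $E_j=F(y^j)-\frac12\|Gr^j\|^2$. Expand the quadratic term about $X^{j+1}$ and use $g(y')\ge g(y^j)-\langle\Lambda^j,Y'-Y^j\rangle$. This gives

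$$F(y')\ge E_j+\langle r^j,Y'-Y^j\rangle+\tfrac12\|G(Y'-X^{j+1})\|^2.\tag{4.2}$$

*Monotonicity.* Use (4.2) at index $j+1$ with $y'=y^j$. We have

$$G(Y^j-X^{j+2})=Gr^j-\Delta\xi^j,\qquad\Delta Y^j=G^T\Delta\xi^j-r^{j+1}.$$

Hence, by Young's inequality,

$$\begin{aligned}E_{j+1}-E_j&\le-\|r^{j+1}\|^2+\langle2r^{j+1}-\Delta r^j,G^T\Delta\xi^j\rangle\\&\le-\tfrac12\|r^{j+1}\|^2+\tfrac12\|\Delta r^j\|^2+\tfrac52\gamma^2\|\Delta\xi^j\|^2 .\end{aligned}$$

Applying (3.8) to the run and its shift gives

$$\|r^{j+1}\|^2+\|\Delta r^j\|^2+2\|\Delta\xi^j\|^2\le\|r^j\|^2 .$$

Thus $\Psi_j=E_j-F^\star+(\frac12+\frac54\gamma^2)\|r^j\|^2$ satisfies

$$\Psi_j\ge0,\qquad\Psi_j-\Psi_{j+1}\ge\tfrac12\|r^{j+1}\|^2.\tag{4.3}$$

*Summability.* Use (4.2) with $y'=y^\star$. Since $Y^j-Y^\star=z^j-z^\star+G^T(\xi^j-\xi^\star)-r^j$, we get

$$\begin{aligned}E_j-F^\star&\le\langle r^j,Y^j-Y^\star\rangle-\tfrac12\|\xi^j-\xi^\star\|^2\\&\le\tfrac12\big(\|z^j-z^\star\|^2-\|z^{j+1}-z^\star\|^2\big)+\tfrac12(\gamma^2-1)\|r^j\|^2 .\end{aligned}$$

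By (3.8), $\sum_j\|r^j\|^2\le\|z-z^\star\|^2$. Therefore $\sum_{j\ge0}\Psi_j\le(\frac12+\frac74\gamma^2)\|z-z^\star\|^2$. On the other hand, (4.3) and the monotonicity of $\|r^j\|$ give

$$\sum_{j\ge0}\Psi_j\ge\tfrac12\sum_{j\ge1}j\|r^j\|^2\ge\tfrac14t^2\|r^t\|^2 .$$

Comparing the two bounds proves the lemma. ∎

**Theorem 4.6.** *If $A$ is square, then for every $\beta>0$ and $t\ge1$, InADMM satisfies*

$$\rho_t\le\frac{17K^2D_1}{\delta\,t},\qquad\text{and}\qquad\rho_t=o(1/t).$$

*In particular, $\|u^t-u^{t+1}\|_{\mathcal M}^2+\|e^t\|^2=o(1/t^2)$. The KKT residual and the objective error of the last iterate are $o(1/t)$.*

*Proof.* The case $t=1$ follows from (3.11). For $t\ge2$, let $j=\lfloor(t+1)/3\rfloor$, so that $j\ge t/4$. By (3.11), there is $k\le j$ with

$$\rho_k^2\le\frac{3D_1^2}{\delta^2j},\qquad\|z^k-z^\star\|^2\le\frac{2D_1^2}{\delta^2}.$$

Since $t\ge k+2j-1$, Proposition 4.3 and Lemma 4.5 give

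$$\rho_t^2\le\frac{(84\kappa K^2+15K^4)D_1^2}{\delta^2j^2}\le\frac{17K^4D_1^2}{\delta^2j^2},$$

where we used $K^2\ge49\kappa$. As $4\sqrt{17}<17$, the explicit bound follows.

A tail of an InADMM sequence is again an InADMM sequence. Hence $\rho_t\le17K^2D_k/(\delta(t-k+1))$ for $1\le k\le t$. Take $z^\star=\lim_kz^k$ and $k=\lceil t/2\rceil$. Then $D_k\to0$, so $t\rho_t\to0$. Proposition 4.1 completes the proof. ∎

**Remark 4.7.** For the LASSO, $f(y^t)-f(x^t)=O(\|x^t-y^t\|)$, so the objective error at the sparse iterate $y^t$ is also $o(1/t)$. The explicit bounds in Theorems 4.2 and 4.6 involve neither the dimension nor an error-bound constant.

## 5 An anchored variant

When $A$ is not square, Algorithm 1 has no uniform bound of better order than that of Theorem 4.2 (Example 6.1). We now show that criterion (2.1) is compatible with the Halpern acceleration of the ADMM in [13]. The potential $V_k$ below is the usual one for Halpern's iteration [6], and inexact and exact anchored sequences are also compared in [17]. The new part of the argument is the control of the errors by (2.1) alone.

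**Algorithm 2.** Fix $a_0\ge4/\delta^2$ and put $a_k=a_0+k$. Given $(\eta^0,y^0,\lambda^0)$, repeat for $k=0,1,\dots$:

1. Compute $\eta^{k+1}$ and $x^{k+1}$ as in Step 1 of Algorithm 1.
2. Put $\bar\lambda^k=\lambda^k-\beta(Ax^{k+1}+By^k-b)$ and choose $\bar y^k\in\arg\min_y\mathcal L_\beta(x^{k+1},y,\bar\lambda^k)$.
3. Put $(y^{k+1},\lambda^{k+1})=\big((y^0,\lambda^0)+a_k(\bar y^k,\bar\lambda^k)\big)/a_{k+1}$.

In this section, $r^k=\sqrt\beta(Ax^{k+1}+B\bar y^k-b)$. Relations (3.2)–(3.4) remain valid, and $\bar\lambda^k=\sqrt\beta(v^k-X^{k+1})$. Therefore

$$\nabla f(x^{k+1})-A^T\bar\lambda^k=Q^Te^k,\qquad B^T(\bar\lambda^k-\sqrt\beta\,r^k)\in\partial g(\bar y^k).$$

So $r^k$ and $e^k$ control the KKT residual at $(x^{k+1},\bar y^k,\bar\lambda^k)$.

**Theorem 5.1.** *Let $D=\|v^0-v^\star\|$. For every $t\ge0$, Algorithm 2 satisfies*

$$\Big(\|r^t\|^2+\tfrac12\|e^t\|^2\Big)^{1/2}\le\frac{5a_0\big(\sqrt\kappa\,D+\|e^0\|\big)}{\delta\,(t+a_0)}.$$

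*Proof.* Step 2 gives $\sqrt\beta(b-B\bar y^k)=Y(2X^{k+1}-v^k)$. Hence

$$v^k-2r^k=R(Jv^k-2G^T\xi^k),\qquad a_{k+1}v^{k+1}=v^0+a_k(v^k-r^k).\tag{5.1}$$

For any two steps of this form, (3.1) and (3.9) imply

$$\langle r-r',v-v'\rangle\ge\|r-r'\|^2+\big\|\xi-\xi'+\tfrac12(e-e')\big\|^2-\tfrac14\|e-e'\|^2.\tag{5.2}$$

*Step 1: the exact sequence.* Let tildes denote Algorithm 2 with zero errors and the same $v^0$. Define

$$V_k=\tfrac12a_k(a_k-1)\|\tilde r^k\|^2+a_k\langle\tilde r^k,\tilde v^k-v^0\rangle .$$

By (5.1),

$$a_k\Delta\tilde v^k=v^0-\tilde v^{k+1}-a_k\tilde r^k,\qquad a_{k+1}\Delta\tilde v^k=v^0-\tilde v^k-a_k\tilde r^k .$$

Using the first identity against $\tilde r^{k+1}$ and the second against $\tilde r^k$ gives

$$a_ka_{k+1}\langle\Delta\tilde r^k,\Delta\tilde v^k\rangle=V_k-V_{k+1}+\tfrac12a_ka_{k+1}\|\Delta\tilde r^k\|^2 .$$

Thus (5.2) yields $V_k-V_{k+1}\ge a_ka_{k+1}\|\Delta\tilde\xi^k\|^2$.

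Comparing with the KKT point in (5.2) gives $\langle\tilde r^k,\tilde v^k-v^\star\rangle\ge\|\tilde r^k\|^2$. It follows that $V_0\le\frac12a_0(a_0-1)D^2$ and

$$V_k\ge\tfrac12a_k^2\|\tilde r^k\|^2-a_kD\|\tilde r^k\|\ge\tfrac14a_k^2\|\tilde r^k\|^2-D^2 .$$

Since $a_0\ge4$ and $a_{k+1}\le2a_k$, we conclude that

$$a_k\|\tilde r^k\|\le\sqrt2\,a_0D,\qquad\sum_{k\ge0}a_{k+1}^2\|\Delta\tilde\xi^k\|^2\le a_0^2D^2.\tag{5.3}$$

*Step 2: tracking.* Put $d=v-\tilde v$, $\omega=r-\tilde r$ and $\mathcal E^2=\sum_{j=0}^ta_j^2\|e^j\|^2$. We have $d^0=0$ and $a_{j+1}d^{j+1}=a_j(d^j-\omega^j)$. By (5.2),

$$\|d^j-\omega^j\|^2+\|\omega^j\|^2\le\|d^j\|^2+\tfrac12\|e^j\|^2 .$$

Multiplying by $a_j^2$ and summing gives

$$a_i^2\|d^i\|^2+\sum_{j<i}a_j^2\|\omega^j\|^2\le\tfrac12\mathcal E^2\qquad(i\le t+1).\tag{5.4}$$

Now $a_{j+1}\Delta d^j=-a_j\omega^j-d^j$ and $\sum_{j\ge1}a_j^{-2}\le1/a_0\le\delta^2/4$. Therefore

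$$\Big(\sum_{j<t}a_{j+1}^2\|\Delta d^j\|^2\Big)^{1/2}\le\Big(1+\frac\delta2\Big)\frac{\mathcal E}{\sqrt2}.$$

Multiply (3.4) by $a_{k+1}$. Use $G\Delta v=G\Delta d+\hat H\Delta\tilde\xi$ and $a_{k+1}\le(1+\delta/2)a_k$. Minkowski's inequality and (5.3) then give

$$\mathcal E\le a_0\|e^0\|+(1+\delta/2)(1-\delta)\,\mathcal E+\sigma\kappa a_0D .$$

By (2.3), $\mathcal E\le2a_0(\|e^0\|+\sqrt{2\kappa}\,D)/\delta$. Finally, (5.3) and (5.4) give

$$a_t\big(\|r^t\|^2+\tfrac12\|e^t\|^2\big)^{1/2}\le\sqrt2\,a_0D+\mathcal E,$$

and the claim follows. ∎

The safe-guard numbers for the conjugate gradient method in [15, Section 5.1] depend only on $\hat H$ and $\sigma$, so they apply to Algorithm 2 unchanged. For a fixed problem, a KKT residual of size $\varepsilon$ therefore costs $O(1/\varepsilon)$ conjugate gradient steps in total. By Theorem 4.6, the same holds for Algorithm 1 when $A$ is square.

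## 6 Examples

The first two examples are standard ones for the exact ADMM (compare [3, 4, 11]). Exact steps satisfy (2.1), so these examples also apply to InADMM. In all three examples, $\beta=1$, $b=0$, $q=0$ and $z^\star=0$.

**Example 6.1 (the order in Theorem 4.2 is sharp).** Let $Q=0$, $g=0$, $A=(1,0)^T$ and $B=-(\cos\theta,\sin\theta)^T$. Then $T$ is $\cos\theta$ times a rotation through the angle $-\theta$, and $\rho_t=D_1\sin\theta\cos^{t-1}\theta$. For a given $t\ge2$, choose $\sin^2\theta=1/t$. Then $\rho_t^2\ge D_1^2/(3t)$.

**Example 6.2 (the order in Theorem 4.6 is sharp).** Take the scalar LASSO with $Q=0$ and $\tau=1$. Then $T$ is soft thresholding at level one. If $z^1=t$, then $z^t=1$ and $z^{t+1}=0$. Hence $\rho_t=1=D_1/t$.

The last example shows that (2.2), which reads $\sigma<\sqrt2/(\gamma+\sqrt2)$, leaves little room when $\gamma$ is large.

**Example 6.3 (InADMM can cycle when $\sigma\ge\sqrt2/\gamma$).** Let $\gamma>\sqrt2$, $A=I_2$, $Q=G=\operatorname{diag}(\gamma,1)$ and $g=0$. Put $\theta=(2+\gamma^2/\kappa^2)^{1/2}$ and

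$$v=(1,0)^T,\qquad\xi=(\gamma/\kappa,-\theta)^T,\qquad e=Gv-\hat H\xi=(0,2\theta)^T,$$
$$z=-\tfrac13(v-2G^T\xi).$$

Then $\|z\|=\|v\|=1$ and $z+v\ne0$. Take $B=-(z+v)$. The map $R$ is the reflection about the line spanned by $z+v$, so $R(z)=v$. Hence $(-1)^k(z,v,\xi,e)$ is a run. It starts from $y^0=\frac12$, $\lambda^0=\frac12(v-z)$ and $\eta^0=-\xi$. At every step,

$$\frac{\|e_k(\eta^{k+1})\|^2}{\|e_k(\eta^k)\|^2}=\frac{\theta^2}{\gamma^2+\theta^2}\le\frac2{\gamma^2}.$$

Thus (2.1) holds for every $\sigma\ge\sqrt2/\gamma$, but the iterates do not converge.

## 7 Conclusions

Under the criterion and tolerance range of [15], InADMM tracks the exact ADMM to within a constant multiple of its current residual. This replaces the best-iterate bound $O(1/t)$ for the squared residual by the last-iterate rate $o(1/t)$, and by $o(1/t^2)$ when $A$ is square. For general $A$, anchoring gives $O(1/t^2)$ with the same bound on the inner work. The orders in $t$ of the uniform bounds for Algorithm 1 are sharp. We do not claim that the dependence of the constants on $\kappa$ and $\delta$ is optimal, and determining that dependence remains open.
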